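# When Is Nonlinear Shrinkage Optimal among All Covariance Matrix Estimators?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear shrinkage is known to be optimal among estimators that keep the sample eigenvectors. This paper compares it with all estimators. The data are linear mixtures of i.i.d. variates with more than four moments, the population eigenvalues are bounded away from zero and infinity, and $p/n\to c\ne1$.

If the variates have finite Fisher information $J$ and $c$ exceeds a finite threshold, oracle nonlinear shrinkage is asymptotically minimax over the mixing matrices with the given spectrum. This holds even against competitors that know the spectrum and the law of the variates. Under a mass condition on the limiting spectrum and a fixed moment bound, the threshold tends to zero as $J\to1$.

For small $c$ the conclusion is reversed for every non-normal law, unless the limiting spectrum is a point mass. A rotation-equivariant estimator, which uses that law and an exhaustive search, then has lower Frobenius risk than even the infeasible finite-sample optimal shrinkage. If the Fisher informations for location and scale are finite, the Frobenius efficiency of nonlinear shrinkage tends to exactly $2/(1+J)$ as $c\to0$.

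KEY WORDS: Fisher information, independent components, large-dimensional asymptotics, minimax risk, nonlinear shrinkage.

JEL CLASSIFICATION NOS: C13.

## 1 Introduction

A researcher who knows nothing about the eigenvectors of a large covariance matrix is usually advised to keep the sample eigenvectors and shrink the sample eigenvalues. Ledoit and Wolf (2018) reduce this advice to an analytical formula. They score it against the best eigenvalues that knowledge of the true matrix could supply, a benchmark they liken to the speed of light. The formula comes within a few percent of the benchmark, and their Table 4 shows that it does so for coin-toss, Laplace, and Student variates as well as normal ones. Whether the benchmark is a real limit is a separate question. Rotation equivariance forces an estimator to keep the sample eigenvectors if it is a function of the sample covariance matrix, but without normality that matrix is not a sufficient statistic.

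Two lines of research bear on the question. The first comes from random matrix theory. Ledoit and Péché (2011) identify the optimal shrinkage function, Ledoit and Wolf (2012, 2018) estimate it, and Lin and Pan (2024) give convergence rates for individual shrunk eigenvalues. Recent variants, such as that of Bodnar et al. (2026), also retain the sample eigenvectors. These results show that the performance of shrinkage does not depend on the law of the variates. They do not bound the performance of other estimators.

The second line is independent component analysis (Comon, 1994), which exploits the information that the sample covariance matrix discards. Its efficiency theory is for fixed dimension (Amari and Cardoso, 1997; Chen and Bickel, 2006). In growing dimension, Auddy and Yuan (2023) find the minimax rate for the mixing matrix up to constants, whereas a comparison with shrinkage turns on the constant. For the different problem of denoising a factorized matrix in additive Gaussian noise, Semerjian (2024) conjectures that shrinkage is universally optimal. Barbier et al. (2024) disprove this for strong signals with discrete factors and give evidence for it when the signal is weak.

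Our aim is to compare nonlinear shrinkage with arbitrary functions of the data, in the model for which it was designed.

The contribution has a conceptual, a technical, and an operational side. Conceptually, there are two regimes for every non-normal law with finite Fisher information and more than four moments, provided that the limiting spectrum is not a point mass. When $p/n$ is large, nonlinear shrinkage is asymptotically minimax. When $p/n$ is small, it can be beaten in Frobenius risk, and so can its infeasible benchmark. Technically, the lower bound rests on a reflection that hides one independent component among the others. This shows that the randomly rotated data have the same entropy, to leading order, as normal data. Operationally, the results say where a search for better estimators cannot succeed in the worst case, and how much is available as $p/n\to0$.

Section 2 sets up the decision problem and Section 3 the asymptotic framework. Section 4 states the results, and Section 5 lists what remains open. The proofs are in two appendices.

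## 2 Finite Samples

### 2.1 Rotation Equivariance

We observe the $n\times p$ matrix $Y=XA$, where $X$ has i.i.d. entries with law $P$, mean zero, and variance one. The population and sample covariance matrices are $\Sigma:=A'A$ and $S:=Y'Y/n$. Dependence on $n$ is mostly suppressed. Given population eigenvalues $T:=\mathsf{Diag}(\tau_1,\dots,\tau_p)$, the mixing matrix $A$ ranges over
$$\mathcal A_n:=\{UT^{1/2}V:\ U,V\text{ orthogonal}\},$$
which includes the customary choice $A=\sqrt\Sigma$.

An estimator is *rotation-equivariant* if $\widehat\Sigma(YO)=O'\widehat\Sigma(Y)O$ for all orthogonal $O$. The shrinkage estimators of Stein (1986), which share the eigenvectors $u_1,\dots,u_p$ of $S$, form a subclass. Their finite-sample optimal benchmark is the infeasible matrix
$$S^*:=\sum_{i=1}^p(u_i'\Sigma u_i)\,u_iu_i'.$$

### 2.2 Loss Functions

Write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. We use the Frobenius and minimum variance losses
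$$\mathcal L^{\rm FR}:=\frac1p\|\widehat\Sigma-\Sigma\|^2,\qquad
\mathcal L^{\rm MV}:=\frac{\mathsf{Tr}(\widehat\Sigma^{-1}\Sigma\widehat\Sigma^{-1})/p}{[\mathsf{Tr}(\widehat\Sigma^{-1})/p]^2}-\frac1{\mathsf{Tr}(\Sigma^{-1})/p}.$$
For either loss, the minimax risk is
$$R_n:=\inf_{\widehat\Sigma}\ \sup_{A\in\mathcal A_n}\mathbb E\,\mathcal L(\widehat\Sigma,\Sigma).$$
The infimum is over all estimators, including those that use $P$ and $T$. We call an estimator *asymptotically minimax* if its maximum risk over $\mathcal A_n$ is $R_n+o(1)$. The following standard fact supplies lower bounds.

**Proposition 2.1.** *Let $A=T^{1/2}O$ with $O$ Haar-distributed. For both losses, $\bar\Sigma:=\mathbb E[\Sigma\mid Y]$ is a Bayes estimator. Its Bayes risk is at most $R_n$, and at most the risk at $A=T^{1/2}$ of any rotation-equivariant estimator.*

## 3 Large-Dimensional Asymptotics

### 3.1 Assumptions

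**Assumption 3.1** (Dimension). *As $n\to\infty$, $p/n\to c\in(0,\infty)\setminus\{1\}$.*

**Assumption 3.2** (Spectrum). *All $\tau_i$ lie in a fixed interval $[\underline T,\overline T]\subset(0,\infty)$, and their empirical distribution $H_n$ converges weakly to a law $H$.*

**Assumption 3.3** (Variates). *The law $P$ does not depend on $n$, and $\int|x|^{4+\delta}dP\le M<\infty$ for some $\delta\in(0,2]$.*

If $P$ has an absolutely continuous density $f_0$, its Fisher information is $J:=\int(f_0')^2/f_0$. Otherwise $J:=\infty$. One always has $J\ge1$, with equality only for the normal law.

### 3.2 Random Matrix Theory

We use three known facts. The abbreviation "w.h.p." means with probability tending to one.

First, a real function with Lipschitz constant $L$, applied to symmetric matrices, is $L$-Lipschitz in Frobenius norm.

Second, let $Z$ be $n\times p$ with centered i.i.d. real or complex entries of variance one and finite fourth moment. Then w.h.p.
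$$\|Z^*Z/n-I\|_{\rm op}\le3\sqrt c+c.\tag{3.1}$$
This follows from the Bai–Yin theorem (Bai and Silverstein, 2010, Chapter 5).

Third, there are a law $F$ and a function $d^{\rm o}$, depending only on $(c,H)$, such that for every bounded continuous $\varphi$,
$$\frac1p\mathsf{Tr}\,\varphi(S)\to\int\varphi\,dF,\qquad \frac1p\mathsf{Tr}[\varphi(S)\Sigma]\to\int\varphi\,d^{\rm o}\,dF\tag{3.2}$$
in probability, along any sequence $A\in\mathcal A_n$. The quantity $p^{-1}\mathsf{Tr}[\varphi(S)\Sigma^{-1}]$ has a nonrandom limit too (Silverstein, 1995; Ledoit and Péché, 2011). These results are stated for symmetric $A$, and in the latter paper under twelve moments. The polar decomposition removes the first restriction. Truncating and restandardizing the variates removes the second, since it changes $X$ by an arbitrarily small multiple of $\sqrt{np}$ in Frobenius norm.

For $z\in\mathbb C^+$, let $\underline m(z)$ be the unique solution in $\mathbb C^+$ of
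$$z=-\frac1{\underline m}+c\int\frac{\tau\,dH(\tau)}{1+\tau\underline m}.\tag{3.3}$$
It extends continuously to $x>0$ (Silverstein and Choi, 1995). There $F$ has density $\operatorname{Im}\underline m(x)/(c\pi)$, and on its support $d^{\rm o}(x)=1/(x|\underline m(x)|^2)$. This is the Hilbert-transform formula of Ledoit and Wolf (2018). When $c>1$, $F$ also has an isolated atom of mass $1-1/c$ at zero, and $d^{\rm o}(0)$ is determined by $\int d^{\rm o}dF=\int\tau\,dH$.

We extend $d^{\rm o}$ from the support of $F$ to a continuous function with values in $[\underline T,\overline T]$. The *oracle nonlinear shrinkage estimator* is $S^{\rm o}:=d^{\rm o}(S)$. By (3.2), it minimizes the limiting Frobenius risk among bounded continuous functions of $S$. Under the assumptions of Ledoit and Wolf (2018), their analytical formula has the same limiting loss.

## 4 Asymptotic Theory

### 4.1 Optimality among All Estimators

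For $\vartheta>0$, define the smallest window mass
$$q_H(\vartheta):=\inf_{\tau\in\mathsf{Supp}(H)}H\big((\tau-\vartheta,\tau+\vartheta)\big)>0.$$

**Theorem 4.1.** *Suppose that Assumptions 3.1–3.3 hold and $J<\infty$. There is a finite threshold $c^*$, depending only on $(J,M,\delta,H,\underline T,\overline T)$, with the following properties.*

*(a) If $c>c^*$, the Bayes estimator of Proposition 2.1 satisfies $p^{-1}\mathbb E\|\bar\Sigma-S^{\rm o}\|^2\to0$.*

*(b) If $c>c^*$, then $S^{\rm o}$ is asymptotically minimax for both losses. Moreover, no rotation-equivariant estimator has a smaller limiting risk at $A=T^{1/2}$.*

*(c) If $q_H(\vartheta)/\vartheta^2\to\infty$ as $\vartheta\to0$, then $c^*\to0$ as $J\to1$ with $(M,\delta,H,\underline T,\overline T)$ fixed.*

The condition in (c) holds when $H$ has finite support. It also holds when $H$ is supported on finitely many intervals and has a density bounded away from zero there. For such spectra, optimality at any given $c\ne1$ survives a fixed, sufficiently small departure from normality.

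**Remark 4.1.** Non-normality can help only if something can be learned about the directions that carry the independent components. To show that nothing can, we reflect one such direction onto a random combination of others and reveal the reflected data. A uniformly chosen combination would leave a detectable correlation behind. We therefore select it, using the variates, so that this correlation cancels. ■

### 4.2 Beating the Finite-Sample Optimum

Define
$$L_H:=\iint_{\tau\ne\tau'}\tau\tau'\,dH(\tau)\,dH(\tau'),$$
which is positive unless $H$ is a point mass. In the next theorem, $o(c)$ is a remainder $\rho_n(c)$ with $\limsup_n|\rho_n(c)|/c\to0$ as $c\to0$.

**Theorem 4.2.** *Suppose that Assumptions 3.1–3.3 hold and $H$ is not a point mass. Consider the Frobenius loss.*

*(a) Uniformly over $\mathcal A_n$, both $S^{\rm o}$ and $S^*$ have risk $cL_H+o(c)$.*

*(b) Let $P$ be non-normal, with $J=\infty$ allowed, and let $\varepsilon>0$. There is a rotation-equivariant estimator, constructed from $(P,\underline T,\overline T,\varepsilon)$ without knowledge of the spectrum, whose maximum risk over $\mathcal A_n$ is at most*
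$$\Big(\frac2{1+J}+\varepsilon\Big)cL_H+o(c).$$

*(c) If $\int(1+x^2)(f_0')^2/f_0<\infty$, then*
$$R_n=\frac2{1+J}\,cL_H+o(c).$$

**Corollary 4.1.** *Suppose that Assumptions 3.2–3.3 hold and $H$ is not a point mass. Under Frobenius loss, $S^{\rm o}$ is asymptotically minimax for every $c\ne1$ if and only if $P$ is normal. For every other $P$ and all sufficiently small $c>0$, some rotation-equivariant estimator has asymptotically strictly smaller risk than $S^*$ throughout $\mathcal A_n$.*

**Remark 4.2.** In fixed dimension, the factor $2/(1+J)$ can be read off the information matrix of independent component analysis (Amari and Cardoso, 1997). Theorem 4.2 lets $p$ grow in proportion to $n$ first, so that the number of parameters is of order $n^2$. ■

### 4.3 Three Examples

Table 1 applies the results to the three non-normal laws simulated by Ledoit and Wolf (2018), with $H$ not a point mass. Efficiency is the ratio of $R_n$ to the Frobenius risk of $S^{\rm o}$.

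| Law | $J$ | Efficiency as $c\to0$ | Efficiency for large $c$ |
|---|---|---|---|
| Student $t_5$ | $5/4$ | $8/9$ | $1$ |
| Laplace | $2$ | $2/3$ | $1$ |
| Coin toss | $\infty$ | $0$ | not determined here |

Table 1: Limiting efficiency of nonlinear shrinkage among all estimators.

For coin tosses, a theorem of Odlyzko (1988) immediately gives more.

**Proposition 4.1.** *If $P$ is uniform on $\{-1,1\}$ and $p/n\to c<1$, there is an estimator that equals $\Sigma$ exactly w.h.p., uniformly over invertible $A$.*

## 5 Conclusion

Under our assumptions, the risk of nonlinear shrinkage is universal, but its optimality is not. With finite Fisher information and few observations per variable, it is minimax among all estimators. With many observations per variable and a nondegenerate spectrum, every non-normal law allows an improvement on every choice of eigenvalues for the sample eigenvectors.

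Three questions remain open. We do not show that a single critical ratio separates the two regimes. The lower bound of Theorem 4.1 is proved at one least favorable orientation of the variates, and not at each orientation. Finally, the improving estimator uses a global nonconvex search, and the low-degree bounds of Auddy and Yuan (2023) suggest that a fast substitute may not exist.

## A Proofs of Proposition 2.1 and Theorem 4.1

Throughout this appendix, $A=T^{1/2}O$, where $O$ is Haar-distributed with rows $o_1,\dots,o_p$. Rows are written as column vectors, so an observation is $y=\sum_j\sqrt{\tau_j}\,x_jo_j$. We write $\phi$ for the standard normal density, $D(\cdot\|\cdot)$ for relative entropy, and $\mathsf h$ for differential entropy. Constants $C$ never depend on $n$.

### A.1 Proof of Proposition 2.1

The Bayes property is clear for Frobenius loss. For minimum variance loss, put $B=\widehat\Sigma^{-1}$. The posterior mean of the first term of the loss is $p\,\mathsf{Tr}(B\bar\Sigma B)/(\mathsf{Tr}B)^2$. By Cauchy–Schwarz it is at least $p/\mathsf{Tr}(\bar\Sigma^{-1})$, with equality at $B=\bar\Sigma^{-1}$. A Bayes risk never exceeds the minimax risk, and the risk of an equivariant estimator does not depend on $O$. ■

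### A.2 Smoothed Variates and the Threshold

From now on, $J<\infty$. For $t\in(0,\infty]$, let $P_t$ be the law of $x=e^{-t}x^0+\sigma g$, where $\sigma^2=1-e^{-2t}$ and $x^0\sim P$ is independent of $g\sim N(0,1)$. Let $f$ be its density and $\psi:=f'/f$. Stam's inequality and the Gaussian logarithmic Sobolev inequality give
$$J_t-1\le e^{-2t}(J-1),\qquad D(P_t\|\phi)\le(J-1)/2,$$
where $J_t:=\mathbb E\psi^2=-\mathbb E\psi'$.

We have $\psi(x)=-\mathbb E[g\mid x]/\sigma$ and $\psi'(x)=(\operatorname{Var}[g\mid x]-1)/\sigma^2$. In addition, $\mathbb E[e^{g^2/2}\mid x]=1/(\sigma\sqrt{2\pi}f(x))\le Ce^{Cx^2}$. Hence, for fixed $t$, $\psi(x)$ has all moments and
$$-\sigma^{-2}\le\psi'(x)\le C(1+x^2).\tag{A.1}$$

Let $\gamma$ be the standard normal law on $\mathbb R^2$, and abbreviate $D(\mu):=D(\mu\|\gamma)$. For a symmetric $2\times2$ matrix $Q$ with $\|Q\|_{\rm op}\le1$, let $\gamma_Q$ be the normal law on $\mathbb R^2\times\mathbb R^2$ with marginals $\gamma$ and cross-covariance $Q$.

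For $\vartheta>\sqrt{J-1}$, let $\mathcal M_\vartheta$ consist of the laws of $(s,g-\theta s)$, where $s/\sqrt\tau\sim P_t$ for some $t\in(0,\infty]$, $g$ is an independent standard normal variable, and
$$\underline T/\overline T\le\tau\le\overline T/\underline T,\qquad|\tau-1|+|\theta|\le K\vartheta.$$
The constant $K$ depends only on $(\underline T,\overline T)$ and is fixed in Section A.3.

**Lemma A.1.** *There is a finite $\Theta=\Theta(\vartheta)$, otherwise depending only on $(J,M,\delta,\underline T,\overline T)$, such that*
$$D(\nu\|\gamma_Q)\ge2D(\mu)-\Theta\|Q\|^2$$
*for every $Q$, every $\mu\in\mathcal M_\vartheta$, and every $\nu$ with both marginals equal to $\mu$. For $\vartheta\le\vartheta_0$ one can take $\Theta=C[\vartheta^2+(J-1)^{\delta/(4+\delta)}]$, where $C$ and $\vartheta_0>0$ do not depend on $J$.*

**Proof.** Put $\Psi:=2D(\mu)-D(\nu\|\gamma_Q)$, and let $I+\Delta$ be the covariance matrix of $\mu$. Passing to one marginal gives $\Psi\le D(\mu)$, which is bounded on $\mathcal M_\vartheta$.

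Suppose $\|Q\|\le1/2$. Then $\Psi=\mathbb E_\nu\ell-D(\nu\|\mu\otimes\mu)$, where $\ell:=\log d\gamma_Q/d(\gamma\otimes\gamma)$. With $G:=\zeta'Q\zeta^*$,
$$\ell(\zeta,\zeta^*)=G+\tfrac12\big(\mathsf{Tr}\,Q^2-|Q\zeta|^2-|Q\zeta^*|^2\big)+O\big(\|Q\|^3(1+|\zeta|^2+|\zeta^*|^2)\big).$$
Under any coupling of the marginals, $\mathbb E|G|^{2+\delta/2}\le C\|Q\|^{2+\delta/2}$. The variational formula for relative entropy, applied to $G\mathbb 1_{\{|G|\le1\}}$, therefore gives
$$\mathbb E_\nu G-D(\nu\|\mu\otimes\mu)\le\tfrac12\mathsf{Tr}[(Q(I+\Delta))^2]+C\|Q\|^{2+\delta/2}.$$
The middle term of $\ell$ has mean $-\frac12\mathsf{Tr}\,Q^2-\mathsf{Tr}(Q^2\Delta)$. Adding up,
$$\Psi\le\tfrac12\mathsf{Tr}[(Q\Delta)^2]+C\|Q\|^{2+\delta/2}.\tag{A.2}$$
Together with $\Psi\le D(\mu)$, this proves the first assertion.

For small $\vartheta$, we have $\|\Delta\|\le C\vartheta\le1/2$. Let $\rho$ be the density of $N(0,I+\Delta)$ with respect to $\gamma$. In $L^2(\gamma)$, the function $\rho-1$ is orthogonal to affine functions and has squared norm $\det(I-\Delta^2)^{-1/2}-1\le C\vartheta^2$. Its Hermite expansion yields $\mathbb E_{\gamma_Q}[\rho(\zeta)\rho(\zeta^*)]\le1+C\vartheta^2\|Q\|^2$. Also $\mathbb E_\mu\log\rho=D(\mu)-D(P_t\|\phi)$. The variational formula now gives, for all $Q$,
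$$\Psi\le C\vartheta^2\|Q\|^2+J-1.$$
Use this bound when $\|Q\|\ge(J-1)^{2/(4+\delta)}$ and (A.2) otherwise. ■

Define
$$c^*:=\inf_{\vartheta>\sqrt{J-1}}\frac{16K^2\,\Theta(\vartheta)}{q_H(\vartheta)}<\infty.\tag{A.3}$$
For each small $\vartheta$, Lemma A.1 gives $\limsup_{J\to1}c^*\le C\vartheta^2/q_H(\vartheta)$. This proves part (c) of Theorem 4.1.

### A.3 The Independent Components Stay Hidden

**Lemma A.2.** *Let $c>c^*$, and let the variates have law $P_t$ for a fixed $t>0$. Suppose one also observes $y^*=\sum_j\xi_j^*o_j$. Here the $\xi_j^*$ are centered, independent of each other and of $(X,O)$, and have bounded variances. Each is the sum of a normal variable of fixed positive variance and an independent variable. If $O^1,O^2$ are independent draws from the posterior of $O$ given $(Y,y^*)$, then*
$$\frac1p\sum_j\mathbb E\max_k|o^1_j\cdot o^2_k|\to0.$$

The proof uses three established devices: planting (Achlioptas and Coja-Oghlan, 2008), second moments conditioned on empirical distributions (Banks et al., 2016), and the strengthening of a second moment bound by concentration (Frieze, 1990).

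**Proof.** *Step 1: Setup.* Choose $\vartheta$ for which the ratio in (A.3) is below $c$. Given $j$, put $B:=\{i\ne j:|\tau_i-\tau_j|\le2\vartheta\}$ and $m:=|B|$. By weak convergence and a finite covering of $\mathsf{Supp}(H)$, all but $o(p)$ indices $j$ satisfy
$$m\ge q_H(\vartheta)p/2\ge8K^2\Theta n.$$
It suffices to show that $\max_k|o_j\cdot o_k^2|\to0$ in probability along any sequence of such indices. Rescale the data so that the $\tau_i$, $i\in B$, average to one. Define
$$\theta^2:=\frac1m\sum_{i\in B}\frac{J_t}{\tau_i}-1+\vartheta^2\ \ge\ \vartheta^2.$$
Passing to a subsequence, we may assume that $\tau_j$ and $\theta$ converge. Limiting laws below refer to their limits.

Let $\xi_{ai}:=\sqrt{\tau_i}X_{ai}$. Attach an independent standard normal variable $g_{ai}$ to each entry with $i\in B$, and write $\omega_{ai}:=(\xi_{ai},g_{ai})$. Call the resulting array $\Omega$, and let $f_B$ be the density of one of its rows. Define a shift and its score by
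$$(\xi,g)\oplus h:=(\xi+h,\ g+\vartheta h),\qquad\psi_i(\xi,g):=\tau_i^{-1/2}\psi(\xi/\sqrt{\tau_i})-\vartheta g.$$
The centered vectors $\chi_i:=(\xi,(\psi_i+\xi)/\theta)$ have covariance matrices $\Gamma_i$ that average to $I_2$, because
$$\mathbb E[\xi(\psi_i+\xi)]=\tau_i-1,\qquad\mathbb E(\psi_i+\xi)^2=\frac{J_t-1+(\tau_i-1)^2}{\tau_i}+\vartheta^2.$$
Since $|\tau_i-1|\le C\vartheta$ on $B\cup\{j\}$, we can fix $K=K(\underline T,\overline T)$ so that $\|\Gamma_i\|\le K$ and $|\tau_j-1|+\theta\le K\vartheta$.

*Step 2: Counting directions.* Let $\pi$ be the uniform law on $\{\pm m^{-1/2}\}^B$. For $r$ in this cube and a row $\omega$, put $\zeta_r(\omega):=\sum_ir_i\chi_i(\omega_i)$. Let $\mathcal V_\eta(\mu,\Omega)$ be the set of $r$ for which the empirical law of $\zeta_r$ over the rows of $\Omega$ is within bounded-Lipschitz distance $\eta$ of $\mu$.

By the central limit theorem, $(\zeta_r,\zeta_{r^*})$ is asymptotically $\gamma_Q$ with $Q:=\sum_ir_ir_i^*\Gamma_i$, uniformly in $(r,r^*)$. Sanov's theorem remains valid when the sampling law converges weakly, with rate function the relative entropy to the limit (Baxter and Jain, 1988). Thus, for $\mu\in\mathcal M_\vartheta$ and uniformly in $(r,r^*)$,
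$$\begin{aligned}\mathbb P\{r\in\mathcal V_\eta(\mu,\Omega)\}&\ge\exp\{-n[D(\mu)+o(1)]\},\\ \mathbb P\{r,r^*\in\mathcal V_\eta(\mu,\Omega)\}&\le\exp\{-n[2D(\mu)-\Theta\|Q\|^2-o_\eta(1)]\}.\end{aligned}\tag{A.4}$$
Here $o_\eta(1)$ vanishes as $n\to\infty$ and then $\eta\to0$. The second line uses Lemma A.1, compactness of the range of $Q$, and joint lower semicontinuity of relative entropy.

Under $\pi\otimes\pi$, we have $Q=m^{-1}\sum_i\epsilon_i\Gamma_i$ with independent signs $\epsilon_i$. Write $e^{\lambda\|Q\|^2}=\mathbb E_Ge^{\sqrt{2\lambda}\langle G,Q\rangle}$ for a standard normal matrix $G$. Averaging over the signs and applying Jensen's inequality over $i$ gives
$$\mathbb E_{\pi\otimes\pi}e^{2n\Theta\|Q\|^2}\le(1-4n\Theta K^2/m)^{-1/2}\le\sqrt2.\tag{A.5}$$

*Step 3: Selecting a direction.* Let $\mu_0$ be the law of $(z,g-\theta z)$ for independent standard normal $z$ and $g$. By (A.4), (A.5), and the Paley–Zygmund inequality, the event
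$$\pi\big(\mathcal V_{\eta'}(\mu_0,\Omega)\big)\ge e^{-nD(\mu_0)-o(n)}$$
has probability at least $e^{-no_{\eta'}(1)}$. Fix $\eta$ and take $\eta'\le\eta/2$ small enough. The bounded differences inequality shows that w.h.p. $\Omega$ can be moved into this event by changing at most $\eta n/4$ rows. Such a change moves each empirical law by at most $\eta/2$. The same lower bound therefore holds w.h.p. for $\mathcal V_\eta(\mu_0,\Omega)$. It also holds for $\mathcal V:=\mathcal V_{\eta_n}(\mu_0,\Omega)$ if $\eta_n\to0$ slowly enough.

Given $\Omega$, draw $r$ uniformly from $\mathcal V$, or from $\pi$ if $\mathcal V$ is empty. Let $\mathbb P_0$ be the law under which $r\sim\pi$ is independent of $\Omega$. Outside an event of vanishing probability, the law of $(r,\Omega)$ satisfies
$$d\mathbb P/d\mathbb P_0\le e^{nD(\mu_0)+o(n)}\mathbb 1_{\{r\in\mathcal V\}}.\tag{A.6}$$

*Step 4: Two properties of this direction.* Write $\zeta_a=(z_a,w_a):=\zeta_r(\omega_a)$. First, the squares $|\zeta_a|^2$ are uniformly integrable: for each $\varepsilon>0$ there is $\beta>0$ such that w.h.p.
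$$\sum_{a\in I}|\zeta_a|^2\le\varepsilon n\quad\text{whenever }|I|\le\beta n.\tag{A.7}$$
To see this, write $(\zeta_a)_{a\in I}=N_Ir$, where the matrix $N_I$ depends only on the rows in $I$. By (3.1), w.h.p. all $\|N_I\|_{\rm op}$ are at most $C\sqrt m$. For such a matrix, a net argument and Hoeffding's inequality give $\pi\{|N_Ir|^2>\varepsilon n\}\le5^{2\beta n}e^{-\varepsilon n/C}$. Given $r$ and the rows in $I$, Sanov's theorem for the other rows bounds the $\mathbb P_0$-probability of $r\in\mathcal V$ by $e^{-n[D(\mu_0)-o_\beta(1)]}$. There are $e^{no_\beta(1)}$ sets $I$, so (A.6) yields (A.7).

Second, shifts along $r$ act as they would for normal data. For a nonrandom $r$, the function $h\mapsto\sum_ir_i\psi_i(\omega_i\oplus hr_i)$ equals $\theta w-z$ at zero. By (A.1) and the law of large numbers, its derivative converges in $L^1$ to $-(1+\theta^2)$, uniformly in $r$ and in $|h|\le h_0$ for any fixed $h_0$. Integrating once and then twice, with $\zeta=\zeta_r(\omega)$,
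$$\begin{aligned}\zeta_r(\omega\oplus hr)&=\zeta+h(1,-\theta)+o_P(1),\\ \log\frac{f_B(\omega)}{f_B(\omega\oplus hr)}&=\log\frac{\gamma(\zeta)}{\gamma(\zeta+h(1,-\theta))}+o_P(1).\end{aligned}\tag{A.8}$$
The remainders are small in supremum over $|h|\le h_0$. For any fixed tolerance and $\beta>0$, the probability that $\beta n$ rows violate (A.8) is at most $2^n(o(1))^{\beta n}$. A union bound over the cube shows that (A.8) holds for our selected $r$ on all but $o_P(n)$ rows. On every row and for every $h$, the lower bound in (A.1) gives
$$\log\frac{f_B(\omega)}{f_B(\omega\oplus hr)}\le C(|\zeta|^2+h^2).\tag{A.9}$$

*Step 5: The reflection.* Put $s_a:=\xi_{aj}$, with density $f_j$, and $\widetilde\omega_a:=\omega_a\oplus(s_a-z_a)r$. For fixed $r$, the map $(s_a,\omega_a)\mapsto(z_a,\widetilde\omega_a)$ is a linear involution, so it preserves volume. On the $\xi$-coordinates it is the orthogonal reflection $\mathsf R$ that exchanges $e_j$ and $r$. Reveal
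$$\mathcal D:=\big((z_a)_a,\ \widetilde\Omega,\ \text{the columns outside }B\cup\{j\},\ \mathsf R\xi^*,\ \mathsf RO\big).$$
This determines $(Y,y^*)$. The matrix $\mathsf RO$ is Haar-distributed and independent of $r$ and of the rest of $\mathcal D$. Moreover, $o_j=(\mathsf RO)'r$.

Let $\mathbb Q$ be the law under which $r\sim\pi$ and the five components of $\mathcal D$ are independent. Under $\mathbb Q$, the $z_a$ are i.i.d. standard normal, and the other components are distributed like their unreflected versions. Writing $f^*$ for the density of $\xi^*$, (A.6) shows that w.h.p.
$$\frac{d\mathbb P}{d\mathbb Q}(r,\mathcal D)\le e^{nD(\mu_0)+o(n)}\,\frac{f^*(\xi^*)}{f^*(\mathsf R\xi^*)}\prod_a\frac{f_j(s_a)f_B(\omega_a)}{\phi(z_a)f_B(\widetilde\omega_a)}.$$
As in (A.9), the logarithm of the first ratio is at most a constant times
$$[(e_j-r)\cdot\xi^*]^2+[(e_j-r)\cdot\nabla\log f^*(\xi^*)]^2.$$
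This is $O_P(1)$, since $\xi^*$ is independent of $r$.

The $s_a$ are i.i.d. and independent of $(r,\Omega)$, so the empirical law of $(s_a,\zeta_a)$ converges to $f_j\otimes\mu_0$. For $\zeta=(z,g-\theta z)$,
$$\widetilde\zeta:=\zeta+(s-z)(1,-\theta)=(s,\ g-\theta s).$$
The variable $z$ has cancelled, which is the reason for choosing $\mu_0$. Call the law of $\widetilde\zeta$ $\mu_1$; it belongs to $\mathcal M_\vartheta$. We apply (A.8) on the typical rows, and (A.7) and (A.9) on the others. Since
$$D(\mu_0)+\mathbb E\log\frac{f_j(s)\gamma(\zeta)}{\phi(z)\gamma(\widetilde\zeta)}=\mathbb E\log\frac{f_j(s)\phi(g)}{\gamma(\widetilde\zeta)}=D(\mu_1),$$
we obtain that for every $\eta>0$, w.h.p.
$$r\in\mathcal V_\eta(\mu_1,\widetilde\Omega)\qquad\text{and}\qquad d\mathbb P/d\mathbb Q\le e^{n[D(\mu_1)+\eta]}.\tag{A.10}$$

*Step 6: No short list captures $r$.* Fix $\varepsilon>0$. For a unit vector $e$, let $\mathcal C_e:=\{r\in\mathcal V_\eta(\mu_1,\widetilde\Omega):e\cdot r>\varepsilon\}$. The average of $r\cdot r^*$ over $\mathcal C_e\times\mathcal C_e$ is at least $\varepsilon^2$. Hence a fraction at least $\varepsilon^2/2$ of these pairs have $r\cdot r^*\ge\varepsilon^2/2$. Under $\pi\otimes\pi$, the latter event has probability at most $e^{-m\varepsilon^4/8}$. By (A.4), (A.5), and Cauchy–Schwarz,
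$$\mathbb E_{\mathbb Q}\sup_e\pi(\mathcal C_e)^2\le C\varepsilon^{-2}\exp\{-2nD(\mu_1)+no_\eta(1)-m\varepsilon^4/16\}.$$
The $2p$ unit vectors $\pm\mathsf RO\,o_k^2$ can be generated from $\mathcal D$ and independent randomness. With (A.10), this gives
$$\mathbb P\{\max_k|o_j\cdot o_k^2|>\varepsilon\}\le o(1)+Cp\,\varepsilon^{-1}\exp\{no_\eta(1)-m\varepsilon^4/32\}.$$
The right-hand side vanishes for small $\eta$. ■

### A.4 Universality of the Entropy

**Lemma A.3.** *Let $c>c^*$. If $Y$ has variates with law $P$ and $Y^G$ has normal variates, then $\mathsf h(Y)=\mathsf h(Y^G)+o(p^2)$.*

**Proof.** Let $X_t:=e^{-t}X+\sigma G$ for an independent standard normal matrix $G$, and put $Y_t:=X_tA$. Let $v(x):=\psi(x)+x$, applied entrywise. Since $\frac d{dt}X_t=-X_t+G/\sigma$, the law of $Y_t$ solves the continuity equation with velocity $-\mathbb E[v(X_t)A\mid Y_t]$. We claim that, for fixed $t>0$,
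$$\mathbb E\big\|\mathbb E[v(X_t)A\mid Y_t]\big\|^2=o(p^2).\tag{A.11}$$

By exchangeability, it suffices to consider the last row $y$ of $Y_t$ and to show that $\mathbb E[\sum_j\sqrt{\tau_j}v(x_j)o_j\mid Y_t]$ is $o(\sqrt p)$ in $L^2$.

A function in $L^2(P_t)$ that is orthogonal to $\varphi''/f$ for all $\varphi\in C_c^\infty$ is affine. Because $v$ is orthogonal to affine functions, we can choose $\varphi$ with $\|v-\varphi''/f\|_{L^2(P_t)}\le\varepsilon$. For small $\kappa>0$, split off part of the normal component of each variate:
$$x_j=x_j^*+\kappa g_j/\sqrt{\tau_j},\qquad y=y^*+\kappa\mathbf g.$$
The vector $\mathbf g:=\sum_jg_jo_j$ is standard normal and independent of $O$, $x^*$, and the other rows. Let $f_j^*$ be the density of $x_j^*$. If $\kappa$ is small enough, each $v_j:=(\varphi''/f_j^*)(x_j^*)$ is within $2\varepsilon$ of $v(x_j)$ in $L^2$. Since the $o_j$ are orthonormal, replacing $v(x_j)$ by $v_j$ costs at most $C\varepsilon\sqrt p$.

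Integrate by parts twice in $x_j^*$ and then twice in $\mathbf g$. For smooth compactly supported $\Phi$, this gives
$$\mathbb E[v_jo_j\Phi(Y_t)]=\frac{\tau_j}{\kappa^2}\,\mathbb E\Big[\frac{\varphi(x_j^*)}{f_j^*(x_j^*)}\big((o_j\cdot\mathbf g)^2-1\big)o_j\Phi(Y_t)\Big].$$
Define the tensor $\mathcal T:=\sum_j\tau_j^{3/2}(\varphi/f_j^*)(x_j^*)\,o_j^{\otimes3}$, whose coefficients are bounded. Let $\bar{\mathcal T}$ be its conditional mean given $y^*$ and the other rows of $Y_t$. Contracting two indices,
$$\mathbb E\Big[\sum_j\sqrt{\tau_j}v_jo_j\Bigm|Y_t\Big]=\kappa^{-2}\,\mathbb E\big[\bar{\mathcal T}(\mathbf g\mathbf g'-I)\mid Y_t\big].$$
The squared $L^2$ norm of this vector is at most $2\kappa^{-4}\mathbb E\|\bar{\mathcal T}\|^2$. By Lemma A.2,
$$\mathbb E\|\bar{\mathcal T}\|^2\le C\sum_{j,k}\mathbb E|o_j^1\cdot o_k^2|^3\le C\sum_j\mathbb E\max_k|o_j^1\cdot o_k^2|=o(p).$$
This proves (A.11).

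The left-hand side of (A.11) is also at most $np\overline Te^{-2t}(J-1)$. The quadratic Wasserstein distance is bounded by the time integral of the $L^2$ norm of the velocity (Ambrosio et al., 2008, Theorem 8.3.1). Dominated convergence therefore gives $W_2(Y,Y^G)=o(p)$.

Finally, the HWI inequality (Otto and Villani, 2000) for Lebesgue measure states that
$$\mathsf h(\nu)-\mathsf h(\mu)\le W_2(\mu,\nu)\Big(\int|\nabla\log\mu|^2d\mu\Big)^{1/2}.$$
By convexity, the laws of $Y$ and $Y^G$ both have Fisher information at most $npJ/\underline T$. Apply the inequality in both directions. ■

### A.5 Prediction with Normal Variates

Let $y$ be a further observation. By (3.2), for every $P$, the cross-entropy of the forecast $N(0,S^{\rm o})$ is
$$\tfrac12\mathbb E\big[\log\det(2\pi S^{\rm o})+\mathsf{Tr}((S^{\rm o})^{-1}\Sigma)\big]=p\,\mathcal E(c)+o(p),\tag{A.12}$$
where $\mathcal E(c):=\frac12\int\log(2\pi e\,d^{\rm o})\,dF$.

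**Lemma A.4.** *The function $\mathcal E$ is continuous at every $c\ne1$. For normal variates and every $c\ne1$, $\mathsf h(y\mid Y)=p\,\mathcal E(c)+o(p)$.*

**Proof.** Let $x>0$ be a point where $F$ has positive density. By Hurwitz's theorem, the root $\underline m(x)\in\mathbb C^+$ of (3.3) moves continuously when $c$ is perturbed. By the open mapping theorem and uniqueness in (3.3), the perturbed root is again the boundary value. So the density and $d^{\rm o}(x)$ are continuous in $c$. Scheffé's lemma, boundedness of $d^{\rm o}$, and the identity determining $d^{\rm o}(0)$ give the first assertion.

Now let the variates be normal, and put $S_+:=S+yy'/n$. The conditional density of $y$ given $Y$ has score $-Wy$, where $W:=\mathbb E[\Sigma^{-1}\mid Y,y]$. The matrix $-nW/2$ is the gradient at $S_+$ of the convex, orthogonally invariant function
$$Z\mapsto\log\mathbb E\exp\{-n\mathsf{Tr}(\Sigma^{-1}Z)/2\}.$$
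Consequently $W=w_n(S_+)$ for a random nonincreasing function $w_n$ with values in $[1/\overline T,1/\underline T]$.

For bounded continuous $\varphi$, the quantity $p^{-1}\mathsf{Tr}[\varphi(S_+)W]$ is the conditional mean of $p^{-1}\mathsf{Tr}[\varphi(S_+)\Sigma^{-1}]$, so it has a nonrandom limit. Since $F$ has no atoms in $(0,\infty)$, all Helly limits of $w_n$ agree $F$-almost everywhere on $(0,\infty)$ with one nonrandom function $w$. By exchangeability of the observations, for every polynomial $k_0$,
$$\frac1p\mathbb E|Wy-k_0(S_+)y|^2=\frac{n}{(n+1)p}\mathbb E\,\mathsf{Tr}\big[(W-k_0(S_+))^2S_+\big]\to\int x\,(w-k_0)^2dF.$$
The limit can be made arbitrarily small.

Expand $k_0(S+yy'/n)y$ as a combination of the vectors $S^ly$. The coefficients are polynomials in the quantities $y'S^iy/n$, which converge to constants in every $L^q$. Hence $\limsup p^{-1}\mathbb E|Wy-k(S)y|^2$ can be made arbitrarily small with a nonrandom polynomial $k$.

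For polynomial or bounded continuous $k$, we have $\mathbb E[y'k(S)Wy]=\mathbb E[y'k(S)\Sigma^{-1}y]=\mathbb E\,\mathsf{Tr}\,k(S)$. Therefore
$$\frac1p\mathbb E|Wy-k(S)y|^2=\frac1p\mathbb E|Wy|^2+\int(k^2d^{\rm o}-2k)\,dF+o(1).$$
The integral is smallest at $k=1/d^{\rm o}$, so $\mathbb E|Wy-(S^{\rm o})^{-1}y|^2=o(p)$. By the Gaussian logarithmic Sobolev inequality, the conditional law of $y$ has expected relative entropy $o(p)$ with respect to $N(0,S^{\rm o})$. Subtracting this from (A.12) gives the second assertion. ■

### A.6 Proof of Theorem 4.1

Let $\mathsf h_k$ be the conditional entropy of observation $k+1$ given the first $k$ observations. Let $\mathsf h_k^G$ be its counterpart for normal variates. Both sequences are nonincreasing, by exchangeability.

Take $c'\in(c^*,c)\setminus\{1\}$ and $N:=\lfloor p/c'\rfloor$. Lemma A.3 at sample sizes $n$ and $N$, followed by Lemma A.4, gives
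$$\mathsf h_n\ge\frac1{N-n}\sum_{k=n}^{N-1}\mathsf h_k=\frac1{N-n}\sum_{k=n}^{N-1}\mathsf h_k^G+o(p)\ge\mathsf h_N^G+o(p)=p\,\mathcal E(c')+o(p).$$
Letting $c'\uparrow c$ yields $\mathsf h_n\ge p\,\mathcal E(c)-o(p)$.

The conditional covariance matrix of $y$ given $Y$ is $\bar\Sigma$, so $\mathsf h_n\le\frac12\mathbb E\log\det(2\pi e\bar\Sigma)$. Comparison with (A.12) gives
$$\mathbb E\big[\mathsf{Tr}((S^{\rm o})^{-1}\bar\Sigma)-\log\det((S^{\rm o})^{-1}\bar\Sigma)-p\big]\le o(p).\tag{A.13}$$
Both matrices have their spectra in $[\underline T,\overline T]$. The expression in brackets is therefore at least a positive constant times $\|\bar\Sigma-S^{\rm o}\|^2$. This proves (a).

By (3.2), the risk of $S^{\rm o}$ under either loss converges uniformly over $\mathcal A_n$ to a constant. By (a), the Bayes risk has the same limit. Proposition 2.1 now gives (b). Part (c) was proved in Section A.2. ■

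## B Proofs of the Remaining Results

Here $O(\cdot)$ and $o(\cdot)$ with an argument in $c$ refer to $n\to\infty$ followed by $c\to0$, uniformly over $\mathcal A_n$. The symbol $o_n(1)$ denotes a term that vanishes as $n\to\infty$ for fixed $c$.

### B.1 A Preliminary Lemma

Let $E$ be the average, over the rows $x$ of $X$, of the matrices with off-diagonal entries $e(x_k,x_l)$ and diagonal entries $e_0(x_k)$. Assume that $e$ is symmetric, $\mathbb E[e(x_1,x_2)\mid x_1]=0$, and $\mathbb Ee^2=\kappa<\infty$. Assume that $e_0$ is centered with finite variance. Put $\Delta:=A'EA$.

The entries of $E$ on and above the diagonal are uncorrelated. For bounded $\varphi_1$ and $\varphi_2$, direct expansion gives
$$\frac1p\mathbb E\|\varphi_1(\Sigma)\Delta\varphi_2(\Sigma)\|^2=\kappa\,\frac pn\int\tau\varphi_1^2\,dH_n\int\tau\varphi_2^2\,dH_n+o_n(1).\tag{B.1}$$

**Lemma B.1.** *Suppose that $\|\Delta\|_{\rm op}\le C\sqrt c$ w.h.p. For each $\varepsilon>0$ there are bounded $(1+\varepsilon)$-Lipschitz functions $g_c$ such that*
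$$\frac1p\mathbb E\|g_c(\Sigma+\Delta)-\Sigma\|^2\le(1+\varepsilon)^2\kappa c\,(L_H+\varepsilon)+o(c).$$

**Proof.** Choose finitely many atoms $a_l$ of $H$ such that
$$\Big(\int\tau\,dH\Big)^2-\sum_l(a_lH\{a_l\})^2\le L_H+\varepsilon.$$
Let $\Pi_l$ be the spectral projector of $\Sigma$ for $[a_l-c,a_l+c]$, and put $\Delta_0:=\sum_l\Pi_l\Delta\Pi_l$. By (B.1) and orthogonality, $p^{-1}\mathbb E\|\Delta-\Delta_0\|^2\le\kappa c(L_H+\varepsilon)+o(c)$.

Let $g_c$ equal $a_l$ within distance $2C\sqrt c$ of $a_l$, and let it rejoin the identity with slope $1+\varepsilon$ on both sides. Elsewhere on $[0,2\overline T]$ let it be the identity, and extend it by constants. Then
$$\|g_c(\Sigma+\Delta)-g_c(\Sigma+\Delta_0)\|\le(1+\varepsilon)\|\Delta-\Delta_0\|.$$
The matrix $g_c(\Sigma+\Delta_0)-\Sigma$ is block diagonal. W.h.p. its operator norm on the range of each $\Pi_l$ is at most $c$. Its other eigenvalues are $g_c(\tau_i)-\tau_i=O(\sqrt c)$, and they vanish unless $c\le|\tau_i-a_l|\le O(\sqrt c)$ for some $l$. The $H$-measure of this closed set tends to zero with $c$. The normalized squared norm of the matrix is thus $o(c)$. ■

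### B.2 Proof of Theorem 4.2(a)

Take $\Delta=S-\Sigma$, for which $\kappa=1$. The limiting risk of $S^{\rm o}$ is at most that of $g_c(S)$, and the loss of $S^*$ is at most that of $S^{\rm o}$. Lemma B.1 gives both upper bounds.

For the lower bound, take finitely many Lipschitz functions $\varphi_l$ with $\sum_l\varphi_l^2=1$. If $\varphi_l\varphi_k\equiv0$, then $\varphi_l(S)(S^*-S)\varphi_k(S)=0$. Hence
$$\|S^*-\Sigma\|^2\ge\sum_{\varphi_l\varphi_k\equiv0}\|\varphi_l(S)\Delta\varphi_k(S)\|^2.$$
Replacing $S$ by $\Sigma$ inside $\varphi_l$ and $\varphi_k$ changes each norm by at most $C\|\Delta\|_{\rm op}\|\Delta\|$, which is $O(c\sqrt p)$ w.h.p. The exceptional event is negligible in expectation. Indeed, $p^{-1}\|X'X/n-I\|^2$ converges to $c$ in probability, and so does its expectation, so it is uniformly integrable.

Now apply (B.1), and let the supports of the $\varphi_l$ in $[\underline T,\overline T]$ become arbitrarily short. The resulting lower bound is $cL_H-o(c)$. ■

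### B.3 Proof of Theorem 4.2(b)

Fix a small $\eta>0$. Split the observations into three batches of sizes $n_1=n_3=\lfloor\eta n\rfloor$ and $n_2=n-2n_1$, with sample covariance matrices $S_1,S_2,S_3$. To $w\in\mathbb R^p$ we associate $b:=Aw$, so that $w\cdot y=b\cdot x$. Where a construction below fails, its output is arbitrary.

*Step 1: Locating the components.* We use the contraction property of Fourier distances (Gabetta et al., 1995). Put $k(u):=|\mathbb Ee^{iux_1}-e^{-u^2/2}|$. The function $k(u)/|u|^{5/2}$ vanishes at zero and infinity. Since $P$ is not normal, it attains a positive maximum at some $u_0$. For a unit vector $b$ at distance $\rho$ from $\{\pm e_1,\dots,\pm e_p\}$, telescoping the product of characteristic functions gives
$$|\mathbb Ee^{iu_0b\cdot x}-e^{-u_0^2/2}|\le\sum_lk(u_0b_l)\le k(u_0)\max_l|b_l|^{1/2}\le k(u_0)(1-\rho^2/4).\tag{B.2}$$
Using the first batch, define
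$$\mathcal W:=\Big\{w:\ w'S_1w=1,\ \ \Big|\frac1{n_1}\sum_ae^{iu_0w\cdot y_a}-e^{-u_0^2/2}\Big|\ge k(u_0)-\frac pn\Big\}.$$

Fix $\varrho\le2$. Consider the $w$ with $w'S_1w=1$ for which $b/|b|$ is within $\varrho$ of some $\pm e_j$. W.h.p., uniformly over these vectors, two errors are at most $C\varrho\sqrt c+o_n(1)$.

The first error is $\big||b|-1\big|$. The bound follows from (3.1), because the sample second moments of all columns of $X$ converge uniformly to one under Assumption 3.3.

The second error is the deviation of the empirical characteristic function from its mean. Symmetrization and the contraction principle bound its expected supremum near each $\pm e_j$. The bounded differences inequality permits a union bound over $j$.

By (B.2), any such $w$ in $\mathcal W$ has $\rho^2\le C(\varrho\sqrt c+c)$, where $\rho$ refers to $b/|b|$. Taking $\varrho=2$ gives $\rho=O(c^{1/4})$. A second application gives $\rho=O(c^{3/8})$, and then $|b|=1+O(c^{7/8})$. Conversely, w.h.p. $A\mathcal W$ contains a multiple of every $e_j$. For small $c$, a maximal subset of $\mathcal W$ whose distinct members satisfy $|w'S_1\tilde w|\le1/2$ therefore contains exactly one vector $w_j$ for each $j$.

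If $P$ is asymmetric, choose $u_1$ with $\mathbb E\sin(u_1x_1)>0$, and sign each $w_j$ so that $\sum_a\sin(u_1w_j\cdot y_a)>0$. By (3.1) and Hoeffding's inequality, w.h.p. all signs are then correct. If $P$ is symmetric, the signs can be absorbed into $A$. The labeling of the $w_j$ will be immaterial. Thus w.h.p.
$$Aw_j=e_j+\beta_j,\qquad|\beta_j|=O(c^{3/8}),\qquad e_j\cdot\beta_j=O(c^{3/4}).\tag{B.3}$$

*Step 2: One Newton step.* Consider functions $v$ that are the sum of a $C_c^\infty$ function and an affine function, and that satisfy
$$\mathbb Ev(x_1)=\mathbb E[x_1v(x_1)]=0,\qquad\mathbb Ev'(x_1)=1.$$
Let $\nu_*$ be the infimum of $\mathbb Ev^2$ over them. One has $J=\sup_{\varphi\in C_c^\infty}(\mathbb E\varphi')^2/\mathbb E\varphi^2$ (Huber, 1981, Section 4.4). Splitting $\varphi$ into its affine projection and the remainder, Cauchy–Schwarz gives $J\le1+1/\nu_*$. We may therefore fix $v$ with $\nu:=\mathbb Ev^2\le1/(J-1)+\eta$.

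Condition on a first batch satisfying (B.3). From here on, $X$ denotes the second batch. Define
$$w_j^+:=w_j-S_2^{-1}\frac1{n_2}\sum_ay_a\,v(w_j\cdot y_a),\qquad\widehat C:=\frac{X'X}{n_2},\qquad N:=\frac{X'v(X)}{n_2}.$$
W.h.p. $\|\widehat C-I\|_{\rm op}+\|N\|_{\rm op}=O(\sqrt c)$. For $N$, this follows by polarization from (3.1), applied to $X+\alpha v(X)$ with $\alpha\in\{\pm1,\pm i\}$. We work on this event. We have
$$Aw_j^+=e_j+\beta_j-\widehat C^{-1}(Ne_j+Z_j),\qquad Z_j:=\frac1{n_2}\sum_ax_a\big[v(x_{aj}+\beta_j\cdot x_a)-v(x_{aj})\big].$$

The vector $\mathbb E[x\,v'(x_j)\,\beta_j\cdot x]$ agrees with $\beta_j$ off coordinate $j$, and its $j$th coordinate is $O(c^{3/4})$. Since $v''$ is bounded, Bessel's inequality bounds the mean of the Taylor remainder by $C\|(\beta_j\cdot x)^2\|_{L^2}=O(c^{3/4})$. The total variance of $Z_j$ is at most $Cn_2^{-1}\mathbb E[|x|^2(\beta_j\cdot x)^2]=O(c^{7/4})$. Hence $Z_j=\beta_j+O(c^{3/4})$ in $L^2$. The matrix $W$ with columns $w_j^+$ therefore satisfies
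$$p^{-1}\mathbb E\|AW-(I-N)\|^2=O(c^{3/2}).\tag{B.4}$$

*Step 3: Combining two estimators.* Let $\iota(x)$ be $1/x$ clipped to $[\underline T/2,2\overline T]$. The map $W\mapsto\iota(WW')$ is Lipschitz in Frobenius norm, as one sees by applying $s\mapsto\iota(s^2)$ to the symmetric dilation of $W$. At $A^{-1}(I-N)$, its value is $\Sigma+A'(N+N')A$ up to $O(c)$ in operator norm. Put
$$\lambda:=\frac1{1+2\nu},\qquad\widetilde\Sigma:=(1-\lambda)S_2+\lambda\,\iota(WW').$$
By (B.4), $\widetilde\Sigma$ equals $\Sigma+A'EA$ up to a normalized mean squared error of $O(c^{3/2})$, where
$$E:=(1-\lambda)(\widehat C-I)+\lambda(N+N').$$
This matrix has the form of Section B.1, with
$$\kappa=(1-\lambda)^2+2\lambda^2\nu=\frac{2\nu}{1+2\nu}\le\frac2{1+J}+2\eta.$$
By Lemma B.1, if $\eta$ is small enough, some function of $\widetilde\Sigma$ has risk at most $(2/(1+J)+\varepsilon)cL_H+o(c)$.

*Step 4: Estimating the eigenvalues.* That function depends on $H$, but sample splitting (Abadir et al., 2014; Lam, 2016) makes it unnecessary to know it. Let $\tilde u_i$ be the eigenvectors of $\widetilde\Sigma$, and set
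$$\widehat\Sigma:=\sum_i(\tilde u_i'S_3\tilde u_i)\,\tilde u_i\tilde u_i'.$$
Given the first two batches, the risk of $\widehat\Sigma$ is within $C/n$ of the smallest loss of any matrix with eigenvectors $\tilde u_i$. This smallest loss is at most $\overline T^2$, so the exceptional events contribute $o_n(1)$. Hence $\widehat\Sigma$ satisfies the stated bound.

Finally, average $O\widehat\Sigma(YO)O'$ over Haar-distributed $O$. The result is rotation-equivariant, and by convexity its maximum risk is no larger. ■

### B.4 Proof of Theorem 4.2(c)

The upper bound follows from (b), or from (a) if $P$ is normal. For the lower bound, let $A=UT^{1/2}V$ with $U$ and $V$ independent and Haar-distributed. Put $Z:=V\,\mathbb E[\Sigma\mid Y]\,V'$. The Bayes risk is $p^{-1}\mathbb E\|Z-T\|^2$, which is $O(c)$ by comparison with $S$. The biases $b_i:=\mathbb EZ_{ii}-\tau_i$ therefore satisfy $p^{-1}\sum_ib_i^2=O(c)$.

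Fix $i$ and $k$ with $\tau_i\ne\tau_k$. Put $G:=e_ie_k'-e_ke_i'$ and $\alpha:=(\tau_i+\tau_k)/(2\sqrt{\tau_i\tau_k})$. Consider the path $U_s:=Ue^{-s\alpha G}$, $V_s:=e^{sG}V$, which preserves the prior. At $s=0$,
$$E:=\dot AA^{-1}=\frac{\tau_i-\tau_k}{2\sqrt{\tau_i\tau_k}}\,U(e_ie_k'+e_ke_i')U'.$$
The assumption on $f_0$ makes the model differentiable in quadratic mean. With $\psi_0:=f_0'/f_0$ applied entrywise, the score along the path is
$$\ell:=-\sum_a\big(x_a'E\,\psi_0(x_a)+\mathsf{Tr}\,E\big).$$
The off-diagonal entries of $E$ contribute $n(1+J)\sum_{l\ne l'}E_{ll'}^2$ to its variance. The diagonal entries contribute at most $Cn\sum_lE_{ll}^2$, and $\mathbb E\sum_lE_{ll}^2\le C\|E\|^2/p$ because $U$ is Haar-distributed. Thus, uniformly in $(i,k)$,
$$\mathbb E\ell^2=n\big(1+J+o_n(1)\big)\frac{(\tau_i-\tau_k)^2}{2\tau_i\tau_k}.$$

The mean of $Z_{ik}$ is constant along the path. Differentiating it gives
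$$\mathbb E[Z_{ik}\ell]=\mathbb E[Z_{ii}-Z_{kk}]=\tau_i-\tau_k+b_i-b_k.$$
By Cauchy–Schwarz,
$$\mathbb EZ_{ik}^2\ge\frac{2\tau_i\tau_k}{n(1+J+o_n(1))}\Big(1-2\frac{|b_i-b_k|}{|\tau_i-\tau_k|}\Big).$$
Sum over the pairs with $|\tau_i-\tau_k|>c^{1/4}$ and divide by $p$. The bias terms contribute $O(c^{5/4})$, and the main terms give at least $2cL_H/(1+J)-o(c)$. ■

### B.5 Proof of Corollary 4.1

If $P$ is normal, Lemma A.4 gives (A.13) directly for every $c\ne1$. Minimaxity then follows as in Section A.6. If $P$ is not normal, then $2/(1+J)<1$ and $L_H>0$. Parts (a) and (b) of Theorem 4.2 give the remaining claims. ■

### B.6 Proof of Proposition 4.1

Odlyzko (1988) shows that if $p\le n-10n/\log n$, the span of $p$ independent uniform vectors in $\{\pm1\}^n$ w.h.p. contains no sign vectors other than these vectors and their negatives. By the Bai–Yin theorem on the smallest singular value, $X$ also has full column rank w.h.p.

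Since $Y$ and $X$ have the same column space, listing the sign vectors in that space recovers $\widehat X=X\Pi$ for a signed permutation matrix $\Pi$. Then $\widehat A:=(\widehat X'\widehat X)^{-1}\widehat X'Y=\Pi'A$, and so $\widehat A'\widehat A=\Sigma$. ■
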